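# The label complexity of testing one feature of a sparse halfspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labels a pool-based active learner needs to decide whether one given feature is relevant to a sparse homogeneous halfspace. The feature has weight either $0$ or at least $\beta$ in magnitude, and at most $t$ of the other $d$ features are relevant. Two membership queries settle the question. We show that for small $\beta$, with a pool of $N$ Gaussian examples, the optimal number of labels is
$$t\log_2(d/\beta)-\log_2 N$$
up to lower-order terms, for $N$ between about $1/\beta$ and about $\beta^{-t}$. With the smallest useful pool, testing one feature thus costs as much as learning all the others, and each doubling of the pool saves about one label. The lower bound holds under every isotropic log-concave distribution and also applies to support recovery.

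## 1 Introduction

An active learner sees a pool of unlabeled examples and pays only for the labels it requests. For sparse halfspaces, few labels are needed. Zhang (2018) learns a $t$-sparse halfspace in $d$ dimensions to error $\epsilon$ with $t\cdot\mathrm{polylog}(d,1/\epsilon)$ labels, in polynomial time, under any isotropic log-concave distribution.

That paper also describes a different route for a learner that may synthesize its queries, known as membership queries. Such a learner can first find the relevant features with $O(t\log d)$ queries (Haupt and Baraniuk, 2011), and then learn their weights. The cost of the first step does not depend on how small the weights are. Zhang remarks that it is not clear how to carry such algorithms over to sampled examples.

This suggests a question: **for a pool-based learner, is it cheaper to find out which features matter than to learn their weights?** We consider the smallest version of it. One feature is named in advance, its weight is promised to be $0$ or at least $\beta$ in magnitude, and at most $t$ of the other $d$ features are relevant. The answer is a single bit, so counting arguments give no useful lower bound.

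We determine the label complexity of this problem, including the leading constant and the dependence on the pool size $N$. All logarithms are to base 2 unless written $\ln$. Put
$$B=\log\frac1\beta,\qquad \Lambda=\log\frac d\beta,\qquad \ell=\log(t\Lambda),\qquad E=\sqrt{\Lambda\ell}.$$
The quantity $E$ is an error term. It is $o(\Lambda)$ whenever $d/\beta=t^{\omega(1)}$. For a numerical constant $C$ and $B+CE\le\log N\le t(B-CE)$, we prove:

1. Under every isotropic log-concave distribution, $t\Lambda-\log N-O(tE)$ labels are necessary, even without label noise and with unlimited computation.
2. Under the Gaussian distribution, $t\Lambda-\log N+O(tE)$ labels suffice.

A pool much smaller than $1/\beta$ may contain no example whose label depends on the tested feature. At $N\approx1/\beta$, the formula gives $t\log d+(t-1)\log(1/\beta)$. To first order, this is the number of bits needed to describe the other $t$ weights to accuracy $\beta$. A larger pool lowers the cost at the rate of one label per doubling.

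The lower bound shows that a learner with fewer labels is unlikely to query even one example within $\beta$ of the decision boundary. The difficulty is that the learner sees the whole pool first, so it can aim its queries at an example of its choice. We show that only a few pool examples can become plausible candidates at each step, and that each was unlikely to be near the boundary one step earlier.

## 2 Related work

**Active learning of sparse halfspaces.** The margin-based method of Balcan, Broder and Zhang (2007) and Balcan and Long (2013) queries examples in shrinking bands around the current hypothesis. Zhang (2018) gave it polylogarithmic label complexity for sparse targets, and Zhang, Shen and Awasthi (2020) handled arbitrary bounded noise. Without computational constraints, Dasgupta's (2005) splitting analysis gives $\tilde O(t\log(d/\epsilon))$ labels. Run with $\epsilon$ of order $\beta$, each of these solves our problem. The standard lower bound for learning counts the possible outputs (Kulkarni, Mitter and Tsitsiklis, 1993). For support recovery it gives only $\log\binom dt$, which does not depend on $\beta$.

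**One-bit compressed sensing.** Gupta, Nowak and Recht (2010) show that adaptively designed measurements help support recovery when the weights have a large dynamic range. Haupt and Baraniuk (2011) recover the support from $O(t\log d)$ designed measurements. By our lower bound, adaptive *selection* from a random pool cannot match this when $\beta$ is small, unless the pool is exponentially large in $t$.

**Pools and membership queries.** Balcan, Blais, Blum and Yang (2012) introduced active property testing and showed that testing dictators from a polynomial pool is as hard as learning them. The closest work in technique is that of Diakonikolas, Kane and Ma (2024). They separate pools from membership queries for learning strongly biased Gaussian halfspaces, by bounding the probability that a decision tree finds *many* rare examples. Lemma 3 below counts tuples of queried examples in the same spirit. Our halfspaces are homogeneous, and we must rule out finding *one* rare example. Sharma (2026) and Wang and Dughmi (2026) compare the two query models for learning the whole classifier. We know of no earlier lower bound for our problem that grows with $t\log(1/\beta)$.

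| Result | Queries | Labels |
|---|---|---|
| Query $e_0$ and $-e_0$ (Section 3) | synthesized | $2$ |
| Haupt and Baraniuk (2011), whole support | synthesized | $O(t\log d)$ |
| Zhang (2018) | pool | $O(t\log^3(d/\beta)\log(1/\beta))$ |
| Dasgupta (2005) | pool | $\tilde O(t\log(d/\beta))$ |
| Theorem 1, upper and lower bound | pool of size $N$ | $t\log(d/\beta)-\log N\pm O(tE)$ |

*Table 1: Testing one feature under the Gaussian distribution. The last two rows do not claim polynomial running time.*

## 3 Preliminaries

Features are indexed by $0,1,\dots,d$, and feature $0$ is the one being tested. We write $[d]=\{1,\dots,d\}$ and assume $2\le t\le d$ and $0<\beta\le1/2$. The norm $\|\cdot\|$ is Euclidean, $x_A$ is the restriction of $x$ to the coordinates in $A$, and $(a)_+=\max(a,0)$.

The target is a unit vector $u\in\mathbb R^{d+1}$ with at most $t$ nonzero entries among $u_1,\dots,u_d$. The label of $x$ is $\mathrm{sign}(u\cdot x)$, where $\mathrm{sign}(0)=+1$. A tester sees a pool of $N$ independent examples from a known distribution $D_X$ and adaptively requests labels of pool examples.

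**Definition.** The *label complexity of relevance testing*, denoted $Q$, is the least $q$ for which some randomized tester always makes at most $q$ queries and, for every target, with probability at least $2/3$,

- answers "irrelevant" if $u_0=0$;
- answers "relevant" if $|u_0|\ge\beta$.

With membership queries the problem is trivial: $e_0$ and $-e_0$ have the same label exactly when $u_0=0$.

## 4 Algorithm

The tester finds the large weights, weakens their influence by selecting examples on which those features are small, and then checks whether a halfspace that ignores feature $0$ explains the labels.

**Damping.** Let $A\subseteq[d]$ and $0<\rho\le1$. Accept a standard Gaussian example $x$ with probability
$$\prod_{i\in A}\exp\big(-(\rho^{-2}-1)x_i^2/2\big).$$
This form of rejection sampling appears in Diakonikolas, Kane and Stewart (2018). The acceptance rate is $\rho^{|A|}$. An accepted example equals $D_Ag$, where $g$ is standard Gaussian and $D_A$ multiplies the coordinates in $A$ by $\rho$. We thus obtain standard Gaussian examples $g$ labeled by the *damped target*
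$$z=D_Au/\|D_Au\|.$$

**Parameters.** For a large numerical constant $c$, set
$$K=(t\Lambda)^c,\qquad J=\lceil E/\log K\rceil,\qquad \rho^{-(t-1)}=2^{-4E}\beta N,\qquad \epsilon_*=\frac{\beta}{9\sqrt t\,\rho}.$$

**Candidate sets.** The subroutine $\mathrm{Learn}(V,\epsilon)$, described in Appendix C, takes a finite set $V$ of unit vectors with a prefix code. It either fails or returns a vector in $V\cup-V$, and it spends about one label per bit of code. We use two kinds of candidate set.

- $V_1(A,\epsilon)$ consists of the normalizations of the nonzero $t$-sparse vectors supported in $[d]$ whose entries are multiples of $\epsilon/K^5$ in $[-1,1]$. The code lists the nonzero entries. For the values of $\epsilon$ used below, an entry costs $O(E)$ bits if its index is in $A$, and $\log d+O(E)$ bits otherwise.
- $V_2(A)$ is a maximal $(\epsilon_*/K^4)$-separated set among the unit vectors $z$ that have $z_0=0$, have at most $t-|A|$ nonzero entries outside $A$, and satisfy $\|z_A\|\ge1/(3\sqrt t)$. These vectors lie on at most $d^{t-|A|}$ spheres of dimension $t-1$. A fixed-length code therefore needs at most
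$$(t-|A|)\log d+(t-1)\log(\rho/\beta)+O(t\ell)\quad\text{bits}.\tag{1}$$

**Algorithm 1: Testing the relevance of feature 0**

1. Set $A\leftarrow\emptyset$.
2. Repeat the following round until a round is marked last.
   - Draw $j$ uniformly from $\{J,\dots,2J\}$ and set $\epsilon=K^{-j}$.
   - Compute $w\leftarrow\mathrm{Learn}(V_1(A,\epsilon),\epsilon)$ from examples damped on $A$.
   - Mark the round last if $\|w_A\|>2\epsilon$.
   - Set $A\leftarrow A\cup\{i:|w_i|>\epsilon\}$.
3. Run $\mathrm{Learn}(V_2(A),\epsilon_*)$ on examples damped on $A$. If it returns a vector, answer "irrelevant".

The tester stops and answers "relevant" if a call fails, if $|A|$ exceeds $t$, if more than $t+1$ rounds are needed, or if it exhausts the pool or the label budget of Theorem 1(b).

## 5 Performance guarantees

**Theorem 1.** *There is a numerical constant $C$ such that the following holds whenever $\log N\le t(B-CE)$.*

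*(a) If $D_X$ is isotropic log-concave, then*
$$Q\ge t\log(d/\beta)-\log N-CtE.$$
*This remains true under the promise that every nonzero weight has magnitude at least $\beta$.*

*(b) If $D_X$ is standard Gaussian and $\log N\ge B+CE$, then*
$$Q\le t\log(d/\beta)-\log N+CtE.$$

For example, fix $t$, $b>0$ and $1<k<t$, and take $\beta=d^{-b}$ and $N=\lceil\beta^{-k}\rceil$. For Gaussian examples, $Q=(t+(t-k)b+o(1))\log d$ as $d\to\infty$.

**Corollary 2.** *There is a numerical constant $C'$ such that the following holds. Suppose $D_X$ is isotropic log-concave, $\beta\le d^{-C'}$ and $N\le\beta^{-t/2}$. Each of the following tasks requires at least $\frac t4\log(d/\beta)$ labels for success probability $2/3$:*

- *testing the relevance of feature $0$;*
- *estimating $u_0$ to within $\beta/3$;*
- *recovering the support, when all nonzero weights have magnitude at least $\beta$.*

*Proof.* A solution to any of these tasks gives a tester. We have $\Lambda\le2B$, $\log t\le B/C'$ and $B\ge C'$, so $CE\le B/4$ once $C'$ is large. Apply Theorem 1(a). ∎

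### 5.1 Proof of Theorem 1(a)

Let $S$ be a uniformly random $t$-subset of $[d]$. Let $v$ be uniform on the cube $[1,2]^S$, with all its other coordinates zero.

Consider a tester with at most $q\le t\Lambda$ queries. Fix its random bits, and assume without loss of generality that it never repeats a query. Given the pool, it is a binary decision tree. Run it on the labels $\mathrm{sign}(v\cdot x)$.

Let $P_j$ be the set of vectors in $[1,2]^S$ that agree with the first $j$ answers; it stays constant once the tester stops. This set is convex. Given the pool, $S$ and the first $j$ answers, $v$ is uniform on $P_j$. Write $\mathrm{vol}$ for $t$-dimensional volume, and put
$$R=1+\ln\big(100N(d+1)\big)=O(t\Lambda).$$

The proof rests on two lemmas, both proved in Appendix B. The first says that the tester learns little about the weights until it has paid for the support.

**Lemma 3.** *There is a numerical constant $c_1$ such that, with probability at least $0.96$, all entries of all pool examples have magnitude at most $R$ and*
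$$\log\frac1{\mathrm{vol}(P_q)}\le(q-t\log d)_++c_1tE.$$

The second says that the tester cannot reach the decision boundary while $P_q$ is large.

**Lemma 4.** *There is a numerical constant $c_2$ with the following property. Suppose $m\ge0$, $b>0$ and*
$$m+\log N\le t\log(1/b)-c_2t\ell.$$
*Then the probability that $\mathrm{vol}(P_q)\ge2^{-m}$ and some queried example has $|v\cdot x|\le b$ is at most $0.03$.*

*Proof of Theorem 1(a).* Suppose $q\le t\Lambda-\log N-CtE$. Take
$$m=(q-t\log d)_++c_1tE,\qquad b=3\sqrt t\,R\beta.$$
Both $q-t\log d$ and $0$ are at most $tB-\log N-CtE$. Hence
$$m+\log N\le tB-(C-c_1)tE.$$
Since $\log(1/b)=B-O(\ell)$ and $\ell\le E$, Lemma 4 applies when $C$ is large. With probability at least $0.93$, therefore, every queried example has $|v\cdot x|>b$ and $|x_0|\le R$.

Now let $v'=v+3\sqrt t\,\beta e_0$. On this event, $v$ and $v'$ give the same label to every queried example, so the tester returns the same answer for both.

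Both vectors have norm at most $3\sqrt t$. After normalization, feature $0$ has weight $0$ in $v$ and weight at least $\beta$ in $v'$. All other nonzero weights are at least $1/(3\sqrt t)\ge\beta$. Averaging over the random bits, the probabilities of answering "relevant" in the two cases differ by at most $0.07$. A correct tester needs a difference of at least $1/3$. ∎

Since $b\ge\beta\|v\|$, this also proves the claim made in the introduction: with probability at least $0.93$, no queried example lies within distance $\beta$ of the hyperplane $v^\perp$.

### 5.2 Proof of Theorem 1(b)

Call a probability *negligible* if it is at most $(t\Lambda)^{O(1)}/K$, with an exponent independent of $c$. Appendix C proves the following guarantee.

**Lemma 5.** *Let $0<\epsilon\le1$, and let $V$ be a finite set of unit vectors with prefix code lengths $L(v)=O(t\Lambda)$. The procedure $\mathrm{Learn}(V,\epsilon)$ draws at most $K^4/\epsilon$ standard Gaussian examples. For every unit target $z$, the following hold except with negligible probability.*

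*(i) Any returned vector lies in $V\cup-V$ and is within $\epsilon$ of $z$.*

*(ii) If $v\in V$ is a fixed vector with $\|v-z\|\le\epsilon/K^4$, then a vector is returned after at most $(1+O(\ell/E))L(v)+O(E)$ queries.*

*Proof of Theorem 1(b).* The assumptions on $N$ give $\beta\le\rho\le1$. There are at most $t+2$ calls to Learn. For large $c$, they all satisfy Lemma 5 with probability at least $0.99$. We analyze the run up to the first call that does not.

**The relevant case.** Suppose $|u_0|\ge\beta$ and step 3 returns $w$. The damped target satisfies $\|z-w\|\le\epsilon_*\le1/(9\sqrt t)$, so $\|z_A\|\ge2/(9\sqrt t)$. Also $\|z_A\|\le\rho/\|D_Au\|$. Therefore
$$|z_0|\ge\frac{\beta}{\|D_Au\|}\ge\frac{\beta\|z_A\|}{\rho}\ge2\epsilon_*.$$
This contradicts $w_0=0$. So the answer is "relevant".

**The irrelevant case: progress.** Suppose $u_0=0$, and ignore the pool and label budgets for now.

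In each round, round the entries of $z$ toward zero to multiples of $\epsilon/K^5$, and normalize. This gives a member of $V_1(A,\epsilon)$ within $2\sqrt t\,\epsilon/K^5\le\epsilon/K^4$ of $z$. So the call returns $w$ with $\|w-z\|\le\epsilon$.

It follows that only coordinates in the support of $u$ enter $A$, and that every coordinate with $|z_i|>2\epsilon$ belongs to the updated set $A'$. Writing $\nu=\|D_Au\|$, we get
$$\|u_{[d]\setminus A'}\|\le2\epsilon\sqrt t\,\nu.\tag{2}$$

In a round that is not last, $\|z_A\|\le3\epsilon$, and so $\nu\le2\|u_{[d]\setminus A}\|$. Some coordinate outside $A$ then has $|z_i|\ge1/(2\sqrt t)$ and enters $A$. Hence there are at most $t+1$ rounds. If two consecutive rounds are both not last, (2) also gives
$$\nu_{\rm next}\le4\epsilon\sqrt t\,\nu\le K^{1-J}\nu.\tag{3}$$

In the last round, $\|z_A\|>\epsilon$, that is, $\rho\|u_A\|>\epsilon\nu$. By (2), the damped target $z'$ of step 3 satisfies $\|z'_{[d]\setminus A'}\|\le2\sqrt t\,\|z'_{A'}\|$. Thus $\|z'_{A'}\|\ge1/(3\sqrt t)$. So $z'$ is within $\epsilon_*/K^4$ of $V_2(A')$, and step 3 returns a vector.

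**The irrelevant case: labels.** Call coordinate $i$ *visible* in a round if $|z_i|\ge K^{-2J-5}$. Only visible coordinates contribute to that round's code length.

Before $i$ enters $A$, we have $|z_i|=|u_i|/\nu$. Afterwards, $|z_i|=\rho|u_i|/\nu$. Within each of these two periods, (3) shows that $|z_i|$ grows by a factor of at least $K^{J-1}$ per round, except possibly into the last round. Since $|z_i|\le1$, each coordinate is visible in $O(1)$ rounds. The $O(E)$-bit parts of the codes therefore sum to $O(tE)$.

Each coordinate of the final set $A$ is charged $\log d$ bits in the round in which it enters. Any other charge of $\log d$ bits requires
$$K^{-j-5}\le|z_i|\le2K^{-j}.$$
The vector $z$ is determined before $j$ is drawn, and this condition holds for at most six values of $j$. So the expected number of other charges is $O(t/J)$. By Markov's inequality, with probability at least $0.99$ they cost $O(t\Lambda/J)=O(tE)$ bits.

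Adding (1), the total code length is at most
$$t\log d+(t-1)\log(\rho/\beta)+O(tE)=t\Lambda-\log N+O(tE).$$
Since $\Lambda\ell/E=E$, Lemma 5 bounds the number of labels by the same expression.

**The irrelevant case: pool size.** The calls use at most
$$(t+1)K^{2J+4}+K^4/\epsilon_*\le2^{3E}\rho/\beta$$
damped examples. Each costs at most $\rho^{-t}$ pool examples in expectation. The expected total is at most $2^{3E}\rho^{-(t-1)}/\beta=2^{-E}N$. So the pool runs out with probability at most $2^{-E}\le0.01$.

In both cases the tester is correct with probability at least $0.97$. ∎

## 6 Conclusions and future work

For a pool-based learner, deciding whether one weak feature is relevant takes about $t\log(d/\beta)-\log N$ labels. In particular, the strategy of finding the support first, at a cost independent of the weights, does not carry over from membership queries to pools of moderate size. Several questions remain open.

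- Theorem 1 requires $B\ge CE$, which for $d=\mathrm{poly}(t)$ means $\beta\le t^{-O(1)}$ with a large exponent. What is the label complexity for larger $\beta$?
- At $N\approx\beta^{-t}$, the dependence on $\beta$ disappears to first order and $t\log d$ labels remain. How does this cost fall as the pool grows further?
- The upper bound is for Gaussian examples and noiseless labels, and it enumerates candidate sets. Can the same trade-off be attained in polynomial time, and how does it change under bounded noise?

## Appendix A. Choice of constants

Since $N\ge1$, the hypothesis of Theorem 1 implies $\Lambda\ge B\ge CE$. Together with $E^2=\Lambda\ell$, this gives
$$C\ell\le E\le B/C,\qquad \log N\le t\Lambda.$$
We choose $c$ first and $C$ afterwards, large enough that $\log K\le E/8$, and hence $J\ge8$. Constants in $O(\cdot)$ may depend on $c$ but never on $C$. Because $\log K\le E\le\Lambda$, all code lengths in Algorithm 1 are $O(t\Lambda)$ with a constant independent of $c$.

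## Appendix B. The lower bound lemmas

Put $r=\lceil t\Lambda\rceil$, so that $q\le r$ and $N\le2^r$. Let $F_n=(256\sqrt n)^n$ be the density bound of Lemma 7.

### B.1 Proof of Lemma 3

Set
$$\sigma=2^{-E},\qquad M=\lceil tR/\sigma\rceil,\qquad k=\lceil6t\Lambda/E\rceil.$$
By Appendix A, $\log M\le2E\le\Lambda$ and $k\ell\le7tE$.

Partition each cube $[1,2]^{S'}$, for $S'\subseteq[d]$ with $|S'|=t$, into $M^t$ subcubes of side $1/M$. By Lemma 7, with probability at least $0.99$ all pool entries have magnitude at most $R$. In that case, for each pool example $x$, the function $a\mapsto a\cdot x$ varies by at most $\sigma$ on each subcube.

**Small-margin examples nearly determine the support.** We claim that, outside a further event of probability $0.01$, the following holds for every set $X'$ of $k$ pool examples:

> The vectors $a\in\bigcup_{S'}[1,2]^{S'}$ with $|a\cdot x|\le\sigma$ for all $x\in X'$ have at most $(rt)^t$ different supports.

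If this fails, those supports cover more than $rt$ coordinates. We can then greedily choose $r$ such vectors, each using a coordinate that the earlier ones do not use. Replace them by the centers $a_1,\dots,a_r$ of their subcubes. Then $|a_i\cdot x|\le2\sigma$ for all $i$ and all $x\in X'$. Moreover, each $a_i$ is at distance at least $1$ from the span of its predecessors.

Fix any tuple of centers with this distance property. Within its span, the region $\{x:|a_i\cdot x|\le2\sigma\text{ for all }i\}$ has volume at most $(4\sigma)^r$. A random example therefore satisfies all $r$ inequalities with probability at most $F_r(4\sigma)^r$.

There are at most $(dM)^{tr}$ tuples and at most $N^k\le2^{rk}$ sets $X'$. Since $2048\sqrt r\le2^{E/2}$, the union bound gives
$$\Big[(dM)^t\,(2048\sqrt r\,\sigma)^k\Big]^r\le\Big[2^{2t\Lambda-kE/2}\Big]^r\le2^{-t\Lambda r}\le0.01.$$
This proves the claim.

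Fix a pool with both properties. Call a queried example *close* if $|v\cdot x|\le\sigma$. An *outcome* is a pair consisting of $S$ and the leaf reached. It determines $P_q$ and has probability $\mathrm{vol}(P_q)/\binom dt$.

**Case 1: fewer than $k$ queries are close.** Fix $S$ and a subcube. If the label of an example is not constant over the subcube, that example is close for every $v$ in the subcube. The path of such a $v$ is determined by its answers to these examples. So the vectors of the subcube that fall under Case 1 reach at most $2^k$ leaves.

For each $S$, Case 1 therefore involves at most $M^t2^k$ leaves. Except on an event of probability $0.01$, it implies
$$\log\frac1{\mathrm{vol}(P_q)}\le\log\big(100M^t2^k\big)=O(tE).$$

**Case 2: at least $k$ queries are close.** There are at most $2^q$ leaves, and at most $\binom qk$ ways to choose $k$ queries on the path to a leaf. Each choice leaves at most $(rt)^t$ possibilities for $S$. So Case 2 involves at most $Z=2^q\binom qk(rt)^t$ outcomes.

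Those of probability below $1/(100Z)$ have total probability at most $0.01$. The others satisfy
$$\log\frac1{\mathrm{vol}(P_q)}\le q+\log\binom qk+t\log(rt)-\log\binom dt+7\le q-t\log d+O(tE).$$
Here we used $\log\binom qk\le k\ell$ and $\binom dt\ge(d/t)^t$.

The four exceptional events have total probability at most $0.04$. ∎

### B.2 Proof of Lemma 4

Condition on $S$, which is independent of the pool. Set
$$\Delta=\frac1{2^{t+1}NF_t},\qquad k'=t+tr+7,\qquad p=\frac1{100r(2k'+1)},\qquad b'=\frac{3tb}{p}.$$
Since $1/p=(t\Lambda)^{O(1)}$, the hypothesis of the lemma with a large $c_2$ gives
$$(10b')^t\,2^m\le\Delta.\tag{4}$$

**Two properties of the pool.** With probability at least $0.98$:

1. No pool example has $\|x_S\|_\infty\le b'$.
2. Any $k'$ pool examples include $t$ whose restrictions to $S$ have determinant greater than $\Delta$ in magnitude.

By (4), the first property fails with probability at most $NF_t(2b')^t\le10^{-t}/2\le0.01$.

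Suppose the second fails for some $k'$ examples. Among them choose $x^1,\dots,x^t$ with the largest determinant in magnitude, which is nonzero almost surely. By Cramer's rule, the restrictions of the other $k'-t$ examples lie in
$$\Big\{\textstyle\sum_i\lambda_ix^i_S:\ |\lambda_i|\le1\Big\},$$
a set of volume at most $2^t\Delta$. Conditioning on $x^1,\dots,x^t$ and summing over all choices of indices bounds the probability by
$$N^{k'}(2^t\Delta F_t)^{k'-t}=N^t2^{-(k'-t)}\le2^{-7}.$$
Fix a pool with both properties.

**Few examples are candidates at any time.** Call a pool example $x$ a *candidate* for a convex set $P\subseteq[1,2]^S$ of positive volume if
$$\Pr_{a\sim\mathrm{Unif}(P)}\big(|a\cdot x|\le b\big)\ge p.$$
Let $\omega$ be the length of the range of $a\cdot x$ over $P$. For a candidate, Lemma 8 gives $p\le2bt/\omega$. Hence $\omega\le2bt/p$, and
$$|a\cdot x|\le b+\omega\le b'\qquad\text{for all }a\in P.\tag{5}$$

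For the whole cube $P_0$, we have $\omega=\|x_S\|_1$, which exceeds $b'$ by property 1. So $P_0$ has no candidates.

Now suppose $\mathrm{vol}(P)\ge2^{-m}$, and take any $t$ candidates. By (5), the matrix whose rows are their restrictions to $S$ maps $P$ into $[-b',b']^t$. Its determinant therefore has magnitude at most $(2b')^t2^m\le\Delta$. By property 2, $P$ has fewer than $k'$ candidates.

**Charging each example just before it becomes a candidate.** Query $j+1$ cuts $P_j$ into two convex parts. Let $W_j$ consist of the pool examples that are *not* candidates for $P_j$ and are either

- the example queried at step $j+1$, or
- a candidate for one of the two parts, where that part has volume at least $2^{-m}$.

If the tester has already stopped, let $W_j$ be empty. In every case $|W_j|\le2k'+1$.

The set $W_j$ is determined by the first $j$ answers. Given those answers, $v$ is uniform on $P_j$, so each member of $W_j$ has $|v\cdot x|\le b$ with probability less than $p$. Therefore
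$$\Pr\big(|v\cdot x|\le b\text{ for some }j<q\text{ and }x\in W_j\big)\le q(2k'+1)p\le0.01.$$

Finally, suppose $\mathrm{vol}(P_q)\ge2^{-m}$, and let $x$ be the example queried at step $i+1$. If $x$ is not a candidate for $P_i$, then $x\in W_i$. Otherwise, since $P_0$ has no candidates, there is some $j<i$ such that $x$ is a candidate for $P_{j+1}$ but not for $P_j$. As $P_{j+1}\supseteq P_q$, we get $x\in W_j$.

So every queried example lies in some $W_j$. The probability in the lemma is thus at most $0.02+0.01$. ∎

## Appendix C. The procedure Learn

The *$s$-cluster* of a unit vector $w$ is the set of unit vectors within distance $s$ of $w$ or of $-w$. We first show that a distribution with no heavy cluster is nearly bisected by a random example with noticeable probability. The idea of moving a query until the vote changes sides is familiar from generalized binary search (Nowak, 2011).

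**Lemma 6.** *Let $0<\alpha\le1/4$ and $0<s\le1$. Let $\mu$ be a finitely supported distribution on unit vectors, in which the $s$-cluster of every support point has mass at most $\alpha^2/4$. Then a standard Gaussian $x$ satisfies*
$$\big|\mu\{v:v\cdot x>0\}-\tfrac12\big|\le\alpha\tag{6}$$
*with probability $\Omega(\alpha^2s)$.*

*Proof.* Let $x,x'$ be independent standard Gaussian vectors. For $j=0,\dots,n$, put
$$x^j=x\cos(\pi j/n)+x'\sin(\pi j/n).$$
Each $x^j$ is standard Gaussian. Almost surely, each $v$ in the support changes its label exactly once along this sequence. Let $p_j$ be the mass of the vectors that change at step $j$.

Suppose $v'$ is outside the $s$-cluster of $v$, so their angle $\theta$ has $\sin\theta\ge s/2$. The planar vectors $G=(v\cdot x,v\cdot x')$ and $G'=(v'\cdot x,v'\cdot x')$ satisfy $G'=G\cos\theta+H\sin\theta$, where $H$ is standard Gaussian and independent of $G$.

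If $v$ and $v'$ change at the same step, the lines through $G$ and $G'$ make an angle of at most $\pi/n$. Writing $h_1,h_2$ for the components of $H$ along and across $G$, this means
$$|h_2|\sin\theta\le\tan(\pi/n)\,\big|\,\|G\|\cos\theta+h_1\sin\theta\,\big|.$$
Since $h_2$ is standard normal and independent of the right side, this has probability $O(1/(ns))$. Hence
$$\mathbb E\sum_jp_j^2\le\alpha^2/4+O(1/(ns))\le\alpha^2/2$$
for a suitable $n=O(1/(\alpha^2s))$.

By Markov's inequality, with probability at least $1/2$ every $p_j$ is at most $\alpha$. The masses $\mu\{v:v\cdot x^j>0\}$ then move from some value $f$ to $1-f$ in steps of size at most $\alpha$, so some $x^j$ satisfies (6). Thus (6) has probability at least $1/(2n+2)$. ∎

**Pruning.** The routine $\mathrm{Prune}(s,\alpha)$ takes a finite set of unit vectors with weights $2^{-L(v)}$ summing to at most $1$, and builds a list. While the set is nonempty, it does one of two things.

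- If the $s$-cluster of a remaining vector $w$ holds more than an $\alpha^2/4$ fraction of the remaining weight, it adds $w$ and $-w$ to the list and deletes that cluster.
- Otherwise, it draws examples until one satisfies (6) for the normalized remaining weights. It queries that example and deletes the vectors that mislabel it.

Each query leaves at most a $\frac12+\alpha$ fraction of the weight, and each addition to the list leaves at most a $1-\alpha^2/4$ fraction. This has two consequences.

- If all code lengths are at most $L$, where $L\ge1$, the routine makes $O(L)$ queries and lists $O(L/\alpha^2)$ vectors.
- If $v$ labels every query correctly, then a vector within $s$ of $v$ is listed after at most $L(v)/\log\frac2{1+2\alpha}=(1+O(\alpha))L(v)$ queries.

**The procedure.** $\mathrm{Learn}(V,\epsilon)$ runs $\mathrm{Prune}(\epsilon/K^3,\ell/E)$ on $V$. After every $\lceil E\rceil$ queries, and again at the end, it pauses and *inspects* the current list, if that list is nonempty:

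1. Run $\mathrm{Prune}(\epsilon/K^2,1/4)$ on a copy of the list with uniform weights, producing a short list.
2. While two vectors on the short list are more than $\epsilon/K$ apart, query a random example on which they disagree and discard the one that is wrong.
3. If a vector $w$ remains, query $\Theta(\log K)$ random examples from the band $\{x:|w\cdot x|\le\epsilon\}$. Return $w$ if it labels all of them correctly.

The procedure fails if no inspection returns a vector, or if it would need more than $K^4/\epsilon$ examples.

*Proof of Lemma 5.* Write $\mathrm{poly}$ for $(t\Lambda)^{O(1)}$, with an exponent independent of $c$. The main list has size at most $\mathrm{poly}$. So the short list has size $O(\ell)$, each inspection uses $O(\ell)$ labels, and the total number of queries is at most $\mathrm{poly}$.

The main run and the three inspection steps work at the scales
$$s=\epsilon/K^3,\quad\epsilon/K^2,\quad\epsilon/K,\quad\epsilon,$$
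respectively. Two halfspaces at angle $\theta$ disagree on a Gaussian example with probability $\theta/\pi$. By this fact and Lemma 6, each query at scale $s$ is a fresh Gaussian example conditioned on an event of probability at least $s/\mathrm{poly}$.

The expected number of draws is therefore at most $\mathrm{poly}\cdot K^3/\epsilon$, and the limit on draws is reached with negligible probability. It also follows that a vector within $2s/K$ of $z$, fixed before a query at scale $s$, mislabels that query with negligible probability.

*Part (i).* Suppose $\|w-z\|>\epsilon$, so the angle $\theta$ between them exceeds $\epsilon$. For $x$ in the band,
$$z\cdot x=(w\cdot x)\cos\theta+g\sin\theta,$$
where $g$ is standard normal and independent of $w\cdot x$. If $\theta\le\pi/2$, then $\sin\theta\ge\epsilon/2$, and the labels of $w$ and $z$ differ with probability at least $\Pr(g>2)$. If $\theta>\pi/2$, they differ with probability at least $1/2$. So $w$ passes step 3 with probability at most $1/K$. A union bound over the inspections proves (i).

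*Part (ii).* Except with negligible probability, the following happen in turn.

- The vector $v$ labels all queries of the main run correctly. So after at most $n_0=(1+O(\ell/E))L(v)$ of those queries, the list contains a vector within $2\epsilon/K^3$ of $z$.
- At the next inspection, that vector labels all queries of step 1 correctly. So the short list contains a vector within $2\epsilon/K^2$ of $z$.
- That vector survives step 2. So every survivor is within $2\epsilon/K$ of $z$.
- The chosen survivor passes step 3.

The procedure has returned a vector by this point, having used at most
$$n_0+\lceil E\rceil+(n_0/E+2)\,O(\ell)=(1+O(\ell/E))L(v)+O(E)$$
labels. ∎

## Appendix D. Auxiliary lemmas

Both facts below are standard.

**Lemma 7** (Lovász and Vempala, 2007, Section 5). *Let $x$ be isotropic log-concave. Its orthogonal projection onto any $n$-dimensional subspace is isotropic log-concave and has density at most $2^{8n}n^{n/2}$. For every unit vector $w$ and every $s>1$, we have $\Pr(|w\cdot x|>s)\le e^{1-s}$.*

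**Lemma 8.** *Let $a$ be uniform on a bounded convex set $P\subset\mathbb R^t$ of positive volume. If $a\cdot x$ ranges over an interval of length $\omega>0$, then its density is at most $t/\omega$.*

*Proof.* By scaling, assume $\|x\|=1$. Consider a section of $P$ orthogonal to $x$, with $(t-1)$-dimensional volume $\gamma$. The closure of $P$ contains the two cones joining this section to points that minimize and maximize $a\cdot x$. Their heights sum to $\omega$, so $\mathrm{vol}(P)\ge\gamma\omega/t$. The density at this section is $\gamma/\mathrm{vol}(P)\le t/\omega$. ∎
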